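# The Superlinear Order of Accelerated Dirichlet-Neumann and Neumann-Neumann Waveform Relaxation for Optimal Control of a 1D Subdiffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** With suitable relaxation parameters, Dirichlet-Neumann and Neumann-Neumann waveform relaxation for the subdiffusion equation of order $0<\alpha\le1$ converge on a finite time window at least like $\exp(-ck^{2/(2-\alpha)})$. We ask how much of this superlinear convergence remains when the equation is the constraint of a distributed control problem. We treat the time-continuous algorithms in one space dimension with a piecewise constant diffusion coefficient, leaving aside the trivial case of two subdomains of equal scaled length. No fixed relaxation parameters give superlinear convergence for all initial errors. GMRES restores it, with error $\exp(-ck^{1+\alpha/2})$, and for a generic initial error no polynomial acceleration attains a larger exponent. For two subdomains we find the asymptotic constant exactly, and it does not depend on the regularization parameter. The proofs rest on eigenvalue asymptotics for a fractional derivative perturbed by time reversal.

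## 1. Introduction

The starting point of this article is the work of Sana and Mandal [17] on Dirichlet-Neumann and Neumann-Neumann waveform relaxation (DNWR, NNWR) for subdiffusion optimal control. They discretize in time and combine the state and adjoint equations into one matrix, which they split into two blocks of the form "fractional derivative $\pm\,i\sigma^{-1/2}\times$ time reversal". Here $\sigma$ is the regularization parameter. Assuming that this matrix is diagonalizable, they obtain error bounds of the form $C\rho^k$. For the state equation alone they had proved the much faster decay $C^k\exp(-ck^{2/(2-\alpha)})$ [16]. We ask whether the superlinear convergence is really lost in the control problem, and how much of it can be recovered by combining iterates.

We answer both questions for the time-continuous algorithms in one space dimension, for every fixed $\sigma>0$. For DNWR on two subdomains of different scaled lengths, the smaller being $h$, the best error obtainable from a real affine combination of $k$ sweeps satisfies

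$$
\log\varepsilon_k\sim-\frac{4h\cos(\pi\alpha/4)}{2+\alpha}\Big(\frac{\pi}{2T}\Big)^{\alpha/2}k^{1+\alpha/2}
$$

for a generic initial error. GMRES attains this rate, whereas the stationary iteration is at best linear. Since $1+\alpha/2<2/(2-\alpha)$, an arbitrarily weak coupling to the adjoint lowers the order. For the heat equation, $k^2$ becomes $k^{3/2}$. The order $1+\alpha/2$ is also exact for NNWR on any number of subdomains, apart from two of equal scaled length.

Superlinear estimates for the uncontrolled heat equation are due to Gander, Kwok and Mandal [8]; see [2] for recent $L^2$ estimates with discontinuous coefficients. These arguments use causality, which the optimality system lacks. Substructuring methods were applied to control problems in [13], and Schwarz waveform relaxation for time-periodic control was analyzed by Fourier techniques in [5]. To our knowledge, the superlinear order has not been determined for the control problem.

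Our tools have several precedents. Nevanlinna [15] relates superlinear convergence of polynomial methods to the growth of the resolvent. Annihilating outlying eigenvalues and integrating around the others is the method of [3], interpolation at $k+1$ eigenvalues is a known source of lower bounds [12], and singular value bounds for GMRES are due to Moret [14]. The new ingredient is the spectral analysis of the state-adjoint operator. For $\alpha=1$ it reduces to a constant coefficient Dirac system. For $\alpha<1$ we use a near-identity transformation, related in spirit to the method of similar operators for first order equations with an involution [1]. The fractional eigenvalue asymptotics of [4] concern a different, self-adjoint problem.

Section 2 introduces the model, and Sections 3 and 4 describe the algorithms. Section 5 collects auxiliary lemmas. Section 6 determines the spectrum of the state-adjoint operator. The convergence theorems for DNWR and NNWR are in Sections 7 and 8.

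## 2. Optimal control of a subdiffusion model

Let $0<\alpha\le1$ and $T,\sigma>0$. An interval $\Omega$ is divided into $N\ge2$ subintervals $\Omega_i$, on which the diffusion coefficient equals $\kappa_i>0$. The scaled lengths are $h_i=|\Omega_i|/\sqrt{\kappa_i}$. We put $h=\min_ih_i$ and $n=N-1$. As in [17], we minimize

$$
\tfrac12\|y-y_Q\|^2_{L^2((0,T)\times\Omega)}+\tfrac\sigma2\|u\|^2_{L^2((0,T)\times\Omega)}
\quad\text{subject to}\quad
\partial_t^\alpha y=(\kappa y_x)_x+f+u,
$$

with given initial and Dirichlet data.

Let $H=L^2(0,T;\mathbb C)$, and let $D$ be the inverse of the Riemann-Liouville integral $\mathcal I^\alpha$ on $H$. Thus $D$ is the fractional derivative with zero initial condition. With $(Jf)(t)=f(T-t)$, the backward derivative with zero final condition is $D^*=JDJ$. On $\Omega_i$, the errors in the state and the adjoint satisfy

$$
Dy=\kappa_iy_{xx}-p/\sigma,\qquad D^*p=\kappa_ip_{xx}+y.
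$$

Put $\beta=\sigma^{-1/2}$ and

$$
\mathbb L=\begin{pmatrix}D&\beta J\\-\beta J&D\end{pmatrix},\qquad M=D+i\beta J.
$$

The real pair $X=(y,\beta Jp)$ solves $\mathbb LX=\kappa_iX_{xx}$. We identify it with the complex function $y-i\beta Jp$, on which $\mathbb L$ acts as $M$. The complexification of $\mathbb L$ is unitarily equivalent to $M\oplus(D-i\beta J)$. This is the continuous form of the splitting in [17, Section 5].

All powers are principal values. Unless stated otherwise, constants may depend on $\alpha,T,\sigma$ and the decomposition.

## 3. The Dirichlet-Neumann Waveform Relaxation algorithm

Let $N=2$. A DNWR sweep solves the optimality system in $\Omega_1$ with Dirichlet data on the interface, and then in $\Omega_2$ with the resulting fluxes. The new traces of the state and the adjoint are relaxed with parameters $\theta$ and $\phi$.

With $w=\sqrt z$, the Dirichlet-to-Neumann map of $\Omega_i$ is $S_i(M)$, where

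$$
S_i(z)=\sqrt{\kappa_i}\,w\coth(h_iw).\tag{3.1}
$$

For the choice $\theta=\phi=\theta^*:=1/(1+\sqrt{\kappa_1/\kappa_2})$ of [17], a sweep multiplies the interface error by $\mathcal E=E(M)$, with

$$
E(z)=1-\theta^*\Big(1+\frac{S_1}{S_2}\Big)=(1-\theta^*)(1-q),\qquad q=\coth(h_1w)\tanh(h_2w).\tag{3.2}
$$

This is the recurrence of [17], with the functional calculus (5.3) below in place of diagonalization. If $h_1=h_2$, then $\mathcal E=0$.

A *polynomial acceleration* turns the initial error $e$ into $P(\mathcal E)e$ after $k$ sweeps, where $\deg P\le k$ and $P(1)=1$. Examples are affine combinations of the iterates and parameters $\theta=\phi$ that change from sweep to sweep. The polynomial may depend on $e$. We write

$$
\varepsilon_k(e)=\min\{\|P(\mathcal E)e\|:\ \deg P\le k,\ P(1)=1\}.\tag{3.3}
$$

We consider both real and complex coefficients. Complex coefficients need no additional subdomain solves, because a complex interface function is one real state-adjoint pair. Set

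$$
d=\begin{cases}2&\text{for real coefficients},\\1&\text{for complex coefficients},\end{cases}
\qquad
c_d=\frac{\cos(\pi\alpha/4)}{1+\alpha/2}\Big(\frac{\pi}{dT}\Big)^{\alpha/2}.\tag{3.4}
$$

GMRES for the interface equation minimizes $\|(I-\mathcal E)P(\mathcal E)e\|$. We show in Section 5 that $I-\mathcal E$ is invertible. Hence the GMRES error and residual both lie between two constant multiples of $\varepsilon_k(e)$.

We say that a property holds for *generic* $e$ if there is a compactly supported random vector $g$ such that, for every $e_0$, it holds for $e_0+g$ almost surely. This is prevalence in the sense of [11], and it implies that the property holds on a dense set.

## 4. The Neumann-Neumann Waveform Relaxation algorithm

Let $N\ge2$. An NNWR sweep solves Dirichlet problems in all subdomains, and then Neumann problems driven by the flux jumps. The traces of the latter correct the values at interface $i$, with weights $\theta_i$ for the state and $\phi_i$ for the adjoint.

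For $i=1,N$, the function $S_i$ is given by (3.1). For an interior subdomain, with all hyperbolic functions evaluated at $h_iw$,

$$
S_i=\sqrt{\kappa_i}\,w\begin{pmatrix}\coth&-\operatorname{csch}\\-\operatorname{csch}&\coth\end{pmatrix},\qquad
S_i^{-1}=\frac1{\sqrt{\kappa_i}\,w}\begin{pmatrix}\coth&\operatorname{csch}\\\operatorname{csch}&\coth\end{pmatrix}.
$$

Let $R_i$ restrict a vector in $\mathbb C^n$ to the interfaces of $\Omega_i$. The choice in [17] is

$$
\theta_i=\phi_i=\theta_i^*:=\big(2+\sqrt{\kappa_i/\kappa_{i+1}}+\sqrt{\kappa_{i+1}/\kappa_i}\big)^{-1}.
$$

The error operator on $H^n$ is then $\mathcal E=E(M)$, where

$$
E=I-\operatorname{diag}(\theta_i^*)\,\widetilde S\,S,\qquad
S=\sum_iR_i^TS_iR_i,\qquad
\widetilde S=\sum_iR_i^TS_i^{-1}R_i.\tag{4.1}
$$

We define $\varepsilon_k(e)$ by (3.3) for this operator too.

## 5. Auxiliary Results

The operator $G_\lambda=(D-\lambda)^{-1}=\mathcal I^\alpha(I-\lambda\mathcal I^\alpha)^{-1}$ exists and is compact for every $\lambda\in\mathbb C$. It is the causal convolution with Laplace symbol $1/(\zeta^\alpha-\lambda)$.

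**Lemma 5.1.** *If $\lambda$ lies outside the closed sector $\Sigma=\{|\arg z|\le\alpha\pi/2\}$, then $\|G_\lambda\|\le1/\operatorname{dist}(\lambda,\Sigma)$. The operator $M$ is m-accretive and has a compact inverse.*

*Proof.* The function $\zeta^\alpha$ maps the right half-plane into $\Sigma$, so the bound follows from Plancherel's theorem. In particular $D$ is m-accretive. So is $M$, because $i\beta J$ is bounded and skew-adjoint. Finally, $M=J(JD+i\beta)$, and $JD$ is self-adjoint with compact inverse. ∎

For $\zeta\in\mathbb C$ define

$$
V_\zeta f(t)=\int_0^te^{\zeta(t-\tau)}f(\tau)\,d\tau,\qquad
W_\zeta f(t)=JV_\zeta Jf(t)=\int_t^Te^{\zeta(\tau-t)}f(\tau)\,d\tau.
$$

Let $\|\cdot\|_*$ be the larger of the operator norms on $L^1(0,T)$ and $L^2(0,T)$. For $\operatorname{Re}\zeta>0$, both $\|V_{-\zeta}\|_*$ and $\|W_{-\zeta}\|_*$ are at most $1/\operatorname{Re}\zeta$. The next lemma is the classical splitting of the Mittag-Leffler kernel; see [9].

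**Lemma 5.2.** *(i) For $s\ne0$ with $|\arg s|\le3\pi/4$,*

$$
G_{s^\alpha}=\frac{s^{1-\alpha}}{\alpha}V_s+Q_s,\qquad\|Q_s\|_*\le C|s|^{-\alpha}.\tag{5.1}
$$

*(ii) For $r>0$ there is a positive measure $\mu$ on $(0,\infty)$ such that*

$$
G_{-r^\alpha}=\int V_{-x}\,d\mu(x),\qquad
\int\frac{d\mu(x)}{x+\zeta}=\frac1{\zeta^\alpha+r^\alpha}\quad\text{for }\zeta\notin(-\infty,0).\tag{5.2}
$$

*Proof.* For $\alpha=1$, take $Q_s=0$ and $\mu=\delta_r$. For $\alpha<1$, collapse the Laplace inversion contour for $G_\lambda$ onto the negative axis. The cut contributes $\int_0^\infty V_{-x}\,m_\lambda(x)\,dx$, where

$$
m_\lambda(x)=\frac{\sin\pi\alpha}{\pi}\,\frac{x^\alpha}{(x^\alpha e^{i\pi\alpha}-\lambda)(x^\alpha e^{-i\pi\alpha}-\lambda)}.
$$

For $\lambda=s^\alpha$ the only pole is $\zeta=s$, with residue $s^{1-\alpha}/\alpha$. The angle between $s^\alpha$ and $e^{\pm i\pi\alpha}$ is at least $\pi\alpha/4$, so $|m_\lambda(x)|\le Cx^\alpha/(x^\alpha+|s|^\alpha)^2$. Therefore $\int|m_\lambda(x)|x^{-1}dx\le C|s|^{-\alpha}$. For $\lambda=-r^\alpha$ there is no pole and $m_\lambda\ge0$. ∎

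**Lemma 5.3.** *Let $E$ be given by (3.2) or (4.1).*

*(i) The entries of $E(w^2)$ are real power series in $e^{-h_1w},\dots,e^{-h_Nw}$, without constant term, which converge in the open unit polydisc. In particular, $\|E(w^2)\|\le C_\varrho e^{-h\operatorname{Re}w}$ for $\operatorname{Re}w\ge\varrho>0$.*

*(ii) The matrix $I-E(z)$ is invertible for $\operatorname{Re}z\ge0$, $z\ne0$. If $N=2$, then $\operatorname{Re}(S_1/S_2)\ge0$ for these $z$.*

*Proof.* (i) The factors $w$ cancel in (3.2) and (4.1). Expand the hyperbolic functions in geometric series. The constant term vanishes by the choice of the relaxation parameters.

(ii) By conjugation we may assume $\operatorname{Im}z\ge0$. Let $u$ solve $\kappa_iu''=zu$ in $\Omega_i$, with interface values $\eta\ne0$ and zero values on $\partial\Omega$. Then

$$
\eta^*S_i(z)\eta=\int_{\Omega_i}\kappa_i|u'|^2+z|u|^2
$$

is a nonzero point of the closed first quadrant. The form of $S_i^{-1}$ therefore takes nonzero values in the closed fourth quadrant. Both properties survive summation, so $S$ and $\widetilde S$ are invertible. The assertions follow. ∎

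Let $\Gamma_\varrho$ be the positively oriented image under $w\mapsto w^2$ of the boundary of

$$
\{\operatorname{Re}w>\varrho,\ |\operatorname{Im}w|<2\operatorname{Re}w\}.
$$

Its two rays lie in the left half-plane, where $\|(z-M)^{-1}\|\le1/|\operatorname{Re}z|$. By Lemma 5.1 it surrounds the spectrum of $M$ when $\varrho>0$ is small, and then

$$
\mathcal E=E(M)=\frac1{2\pi i}\int_{\Gamma_\varrho}E(z)\otimes(z-M)^{-1}dz.\tag{5.3}
$$

The integral converges in norm, so $\mathcal E$ is compact. By Lemma 5.3, the function $(I-E)^{-1}-I$ is holomorphic near the spectrum, and is holomorphic and exponentially small for large $\operatorname{Re}w$. The same calculus therefore gives a bounded inverse of $I-\mathcal E$.

## 6. Spectrum of the state-adjoint operator

For large $s$ in the upper half-plane, put

$$
a=s^\alpha,\qquad b=(-s)^\alpha=e^{-i\pi\alpha}a.
$$

Let $\lambda=\Lambda(s)$ be the root nearest to $a$ of

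$$
(\lambda-a)(\lambda-b)+\beta^2=0.\tag{6.1}
$$

As a function of $a$, this root is holomorphic near infinity and equals $a+O(1/a)$. Hence it is univalent there, and $\Lambda'(s)\sim\alpha s^{\alpha-1}$.

The eigenvalues will have spacing of order $|s|^{\alpha-1}$. For $\alpha\le1/2$ the correction $\Lambda(s)-s^\alpha$ is at least of that order, so it cannot be neglected. The following lemma builds it in and reduces the eigenvalue problem to a scalar equation. We use the notation

$$
\chi(f)=\int_0^Te^{s(T-t)}f(t)\,dt,\qquad(v\otimes\chi)f=\chi(f)v,\qquad Z(s)=\frac{i\beta e^{sT}}{2\alpha s^\alpha}.
$$

**Lemma 6.1.** *Let $\beta$ be a nonzero real number of either sign, and let $|s|$ be large. Suppose that either*

*(a) $|\arg s|\le\pi/3$ and $\lambda=s^\alpha$, or*

*(b) $\pi/4\le\arg s\le3\pi/4$ and $\lambda=\Lambda(s)$.*

*Then*

$$
(M-\lambda)\,U\,G_{s^\alpha}=I+B+v\otimes\chi,\tag{6.2}
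$$

*where $U$ maps $\operatorname{dom}D$ onto itself, $\|U-I\|_*+\|B\|_*+\|v\|_{L^1}\le C|s|^{-\alpha}$, and $\|v\|_{L^2}\le C|s|$. Moreover,*

$$
F(s):=1+\chi\big((I+B)^{-1}v\big)=1+Z(s)+O(|s|^{-\alpha})\,(1+|Z(s)|).\tag{6.3}
$$

*In case (b), $U$, $B$ and $v$ can be chosen holomorphic in $s$ on any disc of radius $1/T$ in the sector.*

*Proof.* We have

$$
|\chi(f)|\le(1+e^{T\operatorname{Re}s})\|f\|_{L^1}\le C|s|^\alpha(1+|Z|)\|f\|_{L^1}.
$$

Thus terms of $L^1$ norm $O(|s|^{-2\alpha})$ in the argument of $\chi$ contribute only to the remainder in (6.3). Once the norm bounds are established, $(I+B)^{-1}v-v$ is such a term, and it suffices to compute $\chi(v)$.

*Case (a).* Take $U=I$, so that the left side of (6.2) is $I+i\beta JG_{s^\alpha}$. Since $JV_sf=\chi(f)e^{-st}-JW_{-s}f$, formula (5.1) gives (6.2) with

$$
B=i\beta J\Big(Q_s-\frac{s^{1-\alpha}}\alpha W_{-s}\Big),\qquad v=i\beta\,\frac{s^{1-\alpha}}\alpha\,e^{-st}.
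$$

The norm bounds follow from $\operatorname{Re}s\ge|s|/2$, and $\chi(v)=Z(s)(1-e^{-2sT})$.

*Case (b), Step 1: the transformation.* Take any $r\in[|s|/2,2|s|]$, with the measure $\mu$ of (5.2). Keeping $r$ fixed on a disc makes everything below holomorphic in $s$. Put

$$
\gamma=\frac{i\beta}{\lambda-b},\qquad\nu=b+r^\alpha,\qquad K=G_{-r^\alpha},\qquad U=I+\gamma\nu KJ,\qquad Y=I-\nu JKJ.
$$

The numbers $\nu$, $a+r^\alpha$, $a-b$ and $1/\gamma$ have moduli comparable to $|s|^\alpha$. Also $\|K\|_*\le\int x^{-1}d\mu=r^{-\alpha}$. Hence $\|U-I\|_*\le C|s|^{-\alpha}$ and $\|Y\|_*\le C$. Since $U$ is invertible and $U-I$ maps $H$ into $\operatorname{dom}D$, it maps $\operatorname{dom}D$ onto itself.

Using $(D-\lambda)K=I-(\lambda+r^\alpha)K$ and $\nu KJ=J(I-Y)$, we find

$$
(M-\lambda)U=D-\lambda+i\beta J+\gamma\nu J-\gamma(\lambda+r^\alpha)J(I-Y)+i\beta\gamma(I-Y).
$$

The coefficient of $J$ alone is $i\beta+\gamma(b-\lambda)=0$, and (6.1) says that $\lambda-i\beta\gamma=a$. Therefore

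$$
(M-\lambda)UG_a=I+RYG_a,\qquad R=\gamma(\lambda+r^\alpha)J-i\beta\gamma I,\qquad\|R\|_*\le C.\tag{6.4}
$$

*Step 2: $YG_a$ is small up to rank one.* Integration by parts gives, for $x>0$,

$$
(x-s)W_{-x}V_sf=V_sf+W_{-x}f-e^{-x(T-t)}\chi(f).
$$

By (5.2), $JKJ=\int W_{-x}\,d\mu$ and $\nu\int(x-s)^{-1}d\mu=1$. The term $V_sf$ therefore cancels in $YV_sf$, leaving

$$
YV_sf=\chi(f)\,J\psi-\nu\int\frac{W_{-x}f}{x-s}\,d\mu(x),\qquad
\psi(t)=\nu\int\frac{e^{-xt}}{x-s}\,d\mu(x).\tag{6.5}
$$

In our sector, $|x\pm s|\ge c(x+r)$. By (5.2), the integral operator in (6.5) has $\|\cdot\|_*$ norm at most

$$
C|\nu|\,r^{-1}\int x^{-1}d\mu\le C/|s|.
$$

In the same way $\|\psi\|_{L^1}\le C/|s|$ and $\|\psi\|_{L^\infty}\le C$. Substituting (5.1) and (6.5) into (6.4) gives (6.2), with

$$
B=R\Big(YQ_s-\frac{s^{1-\alpha}}\alpha\,\nu\int\frac{W_{-x}}{x-s}\,d\mu\Big),\qquad
v=\frac{s^{1-\alpha}}\alpha\big(\gamma(\lambda+r^\alpha)\psi-i\beta\gamma J\psi\big).
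$$

These satisfy the stated bounds.

*Step 3: the value of $\chi(v)$.* The second term of $v$ has $L^1$ norm $O(|s|^{-2\alpha})$ and may be dropped. For the first, partial fractions and (5.2) give

$$
\chi(\psi)=\nu\int\frac{e^{sT}-e^{-xT}}{(x-s)(x+s)}\,d\mu(x)=\frac{(a-b)\,e^{sT}}{2s\,(a+r^\alpha)}+O(|s|^{-2}),
$$

where we used $e^{-xT}\le1/(xT)$ for the remainder. Finally,

$$
\gamma(\lambda+r^\alpha)\frac{a-b}{a+r^\alpha}
=i\beta\,\frac{a-b}{\lambda-b}\cdot\frac{\lambda+r^\alpha}{a+r^\alpha}
=i\beta\big(1+O(|s|^{-2\alpha})\big).
$$

This proves (6.3). ∎

**Theorem 6.2.** *Let $0<\alpha\le1$, $T,\sigma>0$ and $M=D+i\sigma^{-1/2}J$. With finitely many exceptions, the eigenvalues of $M$ are algebraically simple and are given by $\lambda_j$ for even $j\ge j_0$ and $\overline{\lambda_j}$ for odd $j\ge j_0$. Here $\lambda_j=\Lambda(s_j)$ and*

$$
Ts_j=i\pi\Big(j+\frac{1+\alpha}2\Big)+\alpha\log\frac{\pi j}T+\log(2\alpha\sqrt\sigma)+o(1).\tag{6.6}
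$$

*For each $\delta>0$ there is a constant $C$ such that*

$$
\|(M-\lambda)^{-1}\|\le\exp(C|\lambda|^{1/\alpha})\quad\text{if }|\lambda|\ge C\text{ and }\operatorname{dist}(\lambda,\operatorname{spec}M)\ge\delta|\lambda|^{1-1/\alpha}.\tag{6.7}
$$

*Proof.* Complex conjugation changes the sign of $\beta$. It therefore suffices to treat large $\lambda$ in the closed upper half-plane, for both signs $\beta=\pm\sigma^{-1/2}$.

If $\arg\lambda\ge2\alpha\pi/3$, then $\|G_\lambda\|\le C/|\lambda|$ by Lemma 5.1. A Neumann series gives the same bound for $(M-\lambda)^{-1}$.

Otherwise Lemma 6.1 applies. If $\arg\lambda\le\alpha\pi/3$, we are in case (a). If $\alpha\pi/3\le\arg\lambda\le2\alpha\pi/3$, inverting $\lambda=a+O(1/a)$ puts us in case (b). By (6.2), $\lambda$ is an eigenvalue exactly when $F(s)=0$, and its eigenspace is then one-dimensional. When $F(s)\neq0$,

$$
(M-\lambda)^{-1}=UG_{s^\alpha}(I+B)^{-1}\Big(I-\frac{(v\otimes\chi)(I+B)^{-1}}{F(s)}\Big).\tag{6.8}
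$$

This has norm at most $e^{C|s|}(1+1/|F(s)|)$. In case (a), $|Z|\to\infty$, so $|F|\ge1$ and there is nothing more to prove.

Consider case (b). Let $s_j^0$ be defined by (6.6) without the remainder, and call $j$ admissible if $(-1)^j=\operatorname{sgn}\beta$. Then $Z(s_j^0)\to-1$ along admissible $j$. By (6.3),

$$
F(s_j^0+\zeta)\to1-e^{T\zeta}\quad\text{uniformly for }|\zeta|\le1/T.
$$

By Hurwitz's theorem, for large admissible $j$ this disc contains exactly one zero $s_j$. It is simple, and $s_j-s_j^0\to0$. By (6.8) the resolvent has a simple pole at $\Lambda(s_j)$, so this eigenvalue is algebraically simple.

Conversely, suppose that $F(s)\to0$ along a sequence with $|s|\to\infty$. Then (6.3) forces $Z(s)\to-1$. Taking moduli gives

$$
T\operatorname{Re}s=\alpha\log|s|+\log(2\alpha\sqrt\sigma)+o(1),
$$

so $\arg s\to\pi/2$. Taking arguments then gives $T\operatorname{Im}s=\pi(j+(1+\alpha)/2)+o(1)$ with $j$ admissible. Thus $s-s_j\to0$ and

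$$
|\Lambda(s)-\lambda_j|=o(|s|^{\alpha-1})=o(|\lambda|^{1-1/\alpha}).
$$

It follows that there are no other large eigenvalues. It also follows that $|F|$ is bounded below under the hypothesis of (6.7), so (6.8) gives (6.7). ∎

Put $w_j=\sqrt{\lambda_j}$ and $\xi_j=\operatorname{Re}w_j$. Since $s_{j+1}-s_j\to i\pi/T$ and $(\sqrt\Lambda)'(s)\sim\frac\alpha2s^{\alpha/2-1}$, we obtain

$$
w_j\sim e^{i\pi\alpha/4}\Big(\frac{\pi j}T\Big)^{\alpha/2},\qquad
w_{j+1}-w_j\sim\frac{\alpha}{2j}\,w_j,\qquad
d\sum_{j=j_0}^m\xi_j\sim c_d\,(dm)^{1+\alpha/2}.\tag{6.9}
$$

The parameter $\sigma$ does not appear in these relations.

## 7. Convergence of Dirichlet-Neumann Waveform Relaxation

We first convert the spectral information into error bounds, in a form that serves both algorithms.

**Lemma 7.1.** *Let $E$ be given by (3.2) or (4.1). Suppose that there are $\ell_0,\ell_1,\delta>0$ and $c_*\in\mathbb C\setminus\{0\}$ such that, as $\operatorname{Re}w\to\infty$,*

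$$
\|E(w^2)\|=O(e^{-\ell_0\operatorname{Re}w}),\tag{7.1}
$$

$$
E(w^2)\text{ has an eigenvalue }c_*e^{-\ell_1w}\big(1+O(e^{-\delta\operatorname{Re}w})\big).\tag{7.2}
$$

*Then the following hold.*

*(i) For every $e$, $\ \varepsilon_k(e)\le\exp\big(-(\ell_0n^{-\alpha/2}c_d+o(1))k^{1+\alpha/2}\big)\|e\|$, with $o(1)$ independent of $e$.*

*(ii) For generic $e$, $\ \varepsilon_k(e)\ge\exp\big(-(\ell_1c_d+o(1))k^{1+\alpha/2}\big)$.*

*(iii) For any fixed relaxation parameters, the error operator of the stationary iteration has positive spectral radius.*

*Proof.* (i) Let $m$ be large and $\varrho=(\xi_m+\xi_{m+1})/2$. Let $\mathcal Z$ list the eigenvalues $\lambda$ of $M$ with $\operatorname{Re}\sqrt\lambda<\varrho$, repeated according to algebraic multiplicity. By Theorem 6.2 and (6.9), it has $m+O(1)$ entries. Put

$$
Q(\zeta)=\prod_{\lambda\in\mathcal Z}\frac{\det(\zeta I-E(\lambda))}{\det(I-E(\lambda))}.
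$$

By Lemma 5.3, the denominators are bounded away from zero independently of $m$. Take $P(\zeta)=\zeta Q(\zeta)$ if $d=1$, and $P(\zeta)=\zeta Q(\zeta)\overline{Q(\bar\zeta)}$ if $d=2$. Then $P$ has the required type of coefficients, $P(1)=1$, and $\deg P=dnm+O(1)$.

By the Cayley-Hamilton theorem, $P(E(z))$ vanishes at each $\lambda\in\mathcal Z$ to at least the order of the pole of the resolvent. We may therefore move the contour past these points:

$$
P(\mathcal E)=\frac1{2\pi i}\int_{\Gamma_\varrho}P(E(z))\otimes(z-M)^{-1}dz.
$$

On the part of $\Gamma_\varrho$ with $\operatorname{Re}\sqrt z=\varrho$, the modulus $|z|$ is comparable to $m^\alpha$. By (6.9), every eigenvalue $\lambda$ satisfies

$$
|z-\lambda|=|\sqrt z-\sqrt\lambda|\,|\sqrt z+\sqrt\lambda|\ge\tfrac12(\xi_{m+1}-\xi_m)\,\varrho\ge cm^{\alpha-1}.
$$

So (6.7) bounds the resolvent there by $e^{Cm}$. On the rays the resolvent is bounded, and the factor $E(z)$ of $P(E(z))$ makes the integral converge.

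Let $z\in\Gamma_\varrho$ and $\lambda\in\mathcal Z$. If $\rho$ or $\bar\rho$ is an eigenvalue of $E(\lambda)$, then (7.1) gives

$$
\|E(z)-\rho I\|\le Ce^{-\ell_0\operatorname{Re}\sqrt\lambda},
$$

because $\operatorname{Re}\sqrt z\ge\operatorname{Re}\sqrt\lambda$. Each $\lambda$ contributes $dn$ such factors. Hence

$$
\log\|P(\mathcal E)\|\le-dn\ell_0\sum_{j=j_0}^m\xi_j+O(m).
$$

Choose $m=k/(dn)+O(1)$ with $\deg P\le k$, and apply (6.9).

(ii) Let $\rho_j$ be the eigenvalue of $E(\lambda_j)$ given by (7.2). Put $\tilde\rho_j=\rho_j$ for even $j$ and $\tilde\rho_j=\overline{\rho_j}$ for odd $j$. Since $E(\bar z)=\overline{E(z)}$, Theorem 6.2 and (5.3) show that $\tilde\rho_j$ is a nonzero eigenvalue of $\mathcal E$ for large $j$. As $\mathcal E$ is compact, there are unit eigenvectors $\eta_j$ of $\mathcal E^*$ with

$$
\langle P(\mathcal E)e,\eta_j\rangle=P(\tilde\rho_j)\langle e,\eta_j\rangle.
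$$

Let $g=\sum_jj^{-2}X_j\eta_j$, with $X_j$ independent and uniform on $[-1,1]$. For any $e_0$, conditioning on all variables except $X_j$ gives

$$
\operatorname{Prob}\big(|\langle e_0+g,\eta_j\rangle|<j^{-4}\big)\le j^{-2}.
$$

By the Borel-Cantelli lemma, for generic $e$ there is $j_1$ such that

$$
\|P(\mathcal E)e\|\ge j^{-4}|P(\tilde\rho_j)|\quad\text{for all }j\ge j_1\text{ and all polynomials }P.\tag{7.3}
$$

We next select well separated interpolation nodes. Choose logarithms with $\log\rho_j=\log c_*-\ell_1w_j+O(e^{-\delta\xi_j})$. By (6.9), both $\log|\rho_j|$ and $\arg\rho_j$ decrease from $j$ to $j+1$ by an amount comparable to $j^{\alpha/2-1}$. After increasing $j_1$, both decrements exceed $2/j$, and $|\rho_j|\le1$. In particular,

$$
|\rho_{j'}|\le(1-1/j)|\rho_j|\qquad(j'>j\ge j_1).
$$

Discard $j$ if $\arg\rho_j$ is within $1/j$ of $\pi\mathbb Z$. Each multiple of $\pi$ accounts for at most one such index, so only $O(m^{\alpha/2})$ indices up to $m$ are discarded. The remaining indices satisfy $|\rho_j-\overline{\rho_j}|\ge|\rho_j|/j$.

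Each remaining index supplies the node $\tilde\rho_j$. If $d=2$, it also supplies the conjugate node, at which a real polynomial has the same modulus. We obtain $k+1$ nodes $z_0,\dots,z_k$ from indices up to $m=k/d+O(k^{\alpha/2})$, and they satisfy $|z_i-z_l|\ge|z_l|/m$ for $i\neq l$. For $P$ as in (3.3), Lagrange interpolation gives

$$
1=\Big|\sum_{i=0}^kP(z_i)\prod_{l\ne i}\frac{1-z_l}{z_i-z_l}\Big|
\le\frac{(k+1)(2m)^k}{\prod_{l=0}^k|z_l|}\,\max_i|P(z_i)|.
$$

Together with (7.3), this yields

$$
\log\varepsilon_k(e)\ge-d\ell_1\sum_{j=j_0}^m\xi_j-O(k\log k),
$$

and (6.9) proves (ii).

(iii) For general parameters the error operator is $I-\Delta(I-\mathcal E)$. Here $\Delta$ multiplies the state and adjoint components at interface $i$ by $\theta_i/\theta_i^*$ and $\phi_i/\theta_i^*$. If $\Delta=I$, this operator has the nonzero eigenvalues found above. Otherwise it is a compact perturbation of $I-\Delta$, which has a nonzero eigenvalue of infinite multiplicity. That eigenvalue remains in the essential spectrum. ∎

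**Theorem 7.2 (Convergence of DNWR).** *Let $0<\alpha\le1$, $T,\sigma>0$, $N=2$ and $h_1\ne h_2$.*

*(i) For every fixed $\theta$ and $\phi$ there is $\rho>0$ such that the worst-case relative error of DNWR after $k$ sweeps is at least $\rho^k$ for all $k$.*

*(ii) With $c_d$ as in (3.4), a generic initial error satisfies*

$$
\lim_{k\to\infty}\frac{\log\varepsilon_k(e)}{k^{1+\alpha/2}}=-2h\,c_d.
$$

*For every initial error the upper limit is at most $-2hc_d$. The same statements hold for the errors and residuals of GMRES.*

*Proof.* Since $h_1\neq h_2$, there is $\delta>0$ with

$$
q-1=\frac{2(e^{-2h_1w}-e^{-2h_2w})}{(1-e^{-2h_1w})(1+e^{-2h_2w})}=\pm2e^{-2hw}\big(1+O(e^{-\delta\operatorname{Re}w})\big).\tag{7.4}
$$

By (3.2), Lemma 7.1 applies with $n=1$ and $\ell_0=\ell_1=2h$. ∎

**Remark 7.1.** For the heat equation, real GMRES gives $\log\varepsilon_k(e)\sim-\frac{2h}{3}\sqrt{\pi/T}\,k^{3/2}$ for generic $e$. Complex GMRES applied to $y-i\beta Jp$ improves the constant by the factor $2^{\alpha/2}$ for every $\alpha$. This quantifies, for the present problem, the known advantage of a complex system over its equivalent real form [7].

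The limit in Theorem 7.2 is taken with $\sigma$ fixed. We complement it with an upper bound valid from the first step.

**Theorem 7.3.** *Under the assumptions of Theorem 7.2, put $\ell=2h$. The residuals $\mathbf r_k$ of real or complex GMRES, in the norm of $H$, satisfy*

$$
\|\mathbf r_k\|\le C_0^k\exp\Big(-\ell k\max\big\{(4\sigma)^{-1/4},\ c_0(k/T)^{\alpha/2}\big\}\Big)\|\mathbf r_0\|\qquad(k\ge1).
$$

*Here $c_0>0$ depends only on $\alpha$, and $C_0$ depends only on $h_1,h_2,\kappa_1,\kappa_2$.*

*Proof.* It suffices to treat real GMRES, that is, GMRES for $I-E(\mathbb L)$. Write $\tau_1\ge\tau_2\ge\dots$ for singular values. Moret's bound [14] for an invertible compact perturbation of the identity gives

$$
\|\mathbf r_k\|\le\|(I-E(\mathbb L))^{-1}\|^k\prod_{j=1}^k\tau_j(E(\mathbb L))\,\|\mathbf r_0\|.
$$

Since $\mathbb L$ is m-accretive, von Neumann's inequality $\|f(\mathbb L)\|\le\sup_{\operatorname{Re}z>0}|f(z)|$ applies [10, Section 7.1]. By Lemma 5.3, $\operatorname{Re}(1-E)\ge\theta^*$ in the right half-plane. Applying the inequality to $e^{-t(1-E)}$ and integrating over $t>0$ gives $\|(I-E(\mathbb L))^{-1}\|\le1/\theta^*$.

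The function $E$ is regular at $0$. So (7.4) gives $|E(z)|\le C_1e^{-\ell\sqrt{|z|/2}}$ for $\operatorname{Re}z\ge0$, where $C_1$ depends only on the $h_i$ and $\kappa_i$. For every integer $m\ge0$, von Neumann's inequality now yields

$$
\|\mathbb L^mE(\mathbb L)\|\le C_1\Big(\frac{8m^2}{e^2\ell^2}\Big)^m.
$$

Since $M=J(JD+i\beta)$, the singular values of $\mathbb L^{-1}$ are $(\beta^2+\tau_j(\mathcal I^\alpha)^{-2})^{-1/2}$, each taken twice. Also $\tau_j(\mathcal I^\alpha)\le C_\alpha(T/j)^\alpha$ by [6] and scaling. Let $1/A_k$ be the geometric mean of the first $k$ singular values of $\mathbb L^{-1}$. Then

$$
A_k\ge\max\{\beta,\ 2c_0^2(k/T)^\alpha\}
$$

for some $c_0=c_0(\alpha)>0$. By Horn's inequality, the product of the first $k$ singular values is submultiplicative. Applying this to $E(\mathbb L)=\mathbb L^{-m}\cdot\mathbb L^mE(\mathbb L)$ with $m=\lfloor\ell\sqrt{A_k/8}\rfloor$ gives

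$$
\Big(\prod_{j=1}^k\tau_j(E(\mathbb L))\Big)^{1/k}\le C_1\Big(\frac{8m^2}{e^2\ell^2A_k}\Big)^m\le C_1e^{-2m}\le C_1e^2e^{-\ell\sqrt{A_k/2}}.
$$

The theorem follows with $C_0=C_1e^2/\theta^*$. ∎

## 8. Convergence of Neumann-Neumann Waveform Relaxation

For more than two subdomains $E$ is a matrix, and we must exclude the possibility that it is nilpotent.

**Lemma 8.1.** *For $N\ge3$, the function (4.1) satisfies (7.2) with some $\ell_1>0$ that depends only on the $h_i$ and $\kappa_i$.*

*Proof.* For $0<z\le1$, the matrices $S_i(z)$ are positive definite and uniformly bounded, so $\widetilde S(z)\succeq cI$. As $z\downarrow0$, the diagonal entries of $S_2(z)^{-1}$ tend to infinity, because $\Omega_2$ is an interior subdomain. Hence $\det\widetilde S(z)\to\infty$. Meanwhile $S(z)$ tends to the positive definite stiffness matrix of the stationary Dirichlet problem. Therefore $\det(I-E(z))\to\infty$.

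Write

$$
\det(\zeta I-E(w^2))=\zeta^n+\sum_{l=1}^na_l(w)\zeta^{n-l}.
$$

By the preceding paragraph, not all $a_l$ vanish identically. By Lemma 5.3(i), after collecting equal exponents, each nonzero $a_l$ has the form

$$
a_l(w)=b_le^{-\gamma_lw}\big(1+O(e^{-\delta\operatorname{Re}w})\big),\qquad b_l\ne0,\quad\gamma_l>0.
$$

Put $\ell_1=\min_l\gamma_l/l$, the minimum being over the nonzero $a_l$. As $\operatorname{Re}w\to\infty$, the characteristic polynomial of $e^{\ell_1w}E(w^2)$ converges exponentially fast to a monic polynomial different from $\zeta^n$. Let $c_*\ne0$ be a root of the limit. The product of the distances from $c_*$ to the $n$ eigenvalues of $e^{\ell_1w}E(w^2)$ is exponentially small. Hence so is one of these distances. ∎

**Theorem 8.2 (Convergence of NNWR).** *Let $0<\alpha\le1$ and $T,\sigma>0$. Assume either that $N\ge3$, or that $N=2$ and $h_1\neq h_2$.*

*(i) For all fixed parameters $\theta_i,\phi_i$ there is $\rho>0$ such that the worst-case relative error of NNWR after $k$ sweeps is at least $\rho^k$ for all $k$.*

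*(ii) If $N=2$, put $\ell=4h$ when $\kappa_1=\kappa_2$, and $\ell=2h$ otherwise. Then, for generic $e$,*

$$
\lim_{k\to\infty}\frac{\log\varepsilon_k(e)}{k^{1+\alpha/2}}=-\ell\,c_d.
$$

*The estimate of Theorem 7.3 also holds with this $\ell$.*

*(iii) If $N\ge3$, then, for generic $e$ and with $\ell_1$ from Lemma 8.1,*

$$
-\ell_1c_d\le\liminf_{k\to\infty}\frac{\log\varepsilon_k(e)}{k^{1+\alpha/2}}\le\limsup_{k\to\infty}\frac{\log\varepsilon_k(e)}{k^{1+\alpha/2}}\le-\frac{h\,c_d}{(N-1)^{\alpha/2}}.
$$

*The upper bounds in (ii) and (iii) hold for every $e$. Both statements also hold for the errors and residuals of GMRES.*

*Proof.* For $N\ge3$, apply Lemma 7.1 with $\ell_0=h$ from Lemma 5.3 and $\ell_1$ from Lemma 8.1.

For $N=2$, put $\varkappa=\sqrt{\kappa_1/\kappa_2}$. Then $S_1/S_2=\varkappa q$, and

$$
E=1-\theta_1^*\Big(2+\varkappa q+\frac1{\varkappa q}\Big)=-\theta_1^*(q-1)\Big(\varkappa-\frac1{\varkappa q}\Big).
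$$

If $\varkappa\ne1$, the last factor tends exponentially fast to a nonzero constant. If $\varkappa=1$, it equals $(q-1)/q$. By (7.4), Lemma 7.1 applies with $n=1$ and $\ell_0=\ell_1=\ell$.

Finally, $E$ is regular at $0$, and $\operatorname{Re}(1-E)\ge2\theta_1^*$ in the right half-plane by Lemma 5.3. The proof of Theorem 7.3 therefore applies unchanged. ∎

## 9. Conclusions

The fractional derivative with zero initial condition has empty spectrum. Coupling it to the adjoint, however weakly, creates infinitely many eigenvalues, whose leading asymptotics do not depend on $\sigma$. For every nontrivial one-dimensional decomposition, these eigenvalues rule out superlinear worst-case convergence of stationary DNWR and NNWR. They also fix the generic order of optimal polynomial acceleration at $1+\alpha/2$, which GMRES attains.

The exact rates concern the time-continuous algorithms as $k\to\infty$ with $\sigma$ fixed. On a fixed time mesh GMRES terminates after finitely many steps. For small $\sigma$, the first term in the maximum of Theorem 7.3 dominates until $k$ is of order $T\sigma^{-1/(2\alpha)}$. For three or more subdomains we have determined the exponent, but not the exact constant.

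## References

[1] A. G. Baskakov, I. A. Krishtal and N. B. Uskova, *Linear differential operator with an involution as a generator of an operator group*, arXiv:1806.04109, 2018.

[2] P. Birken, M. J. Gander, N. Kotarsky and L.-D. Lu, *Dirichlet-Neumann waveform relaxation for heterogeneous heat equations: continuous and time-discrete $L^2$ analysis*, arXiv:2606.29987, 2026.

[3] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[4] P. Chigansky and M. Kleptsyna, *Sharp asymptotics in a fractional Sturm-Liouville problem*, arXiv:1912.10473, 2019.

[5] G. Ciaramella, L. Halpern and L. Mechelli, *Convergence analysis and optimization of a Robin Schwarz waveform relaxation method for time-periodic parabolic optimal control problems*, J. Comput. Phys., 496 (2024), 112572.

[6] M. R. Dostanić, *Asymptotic behavior of the singular values of fractional integral operators*, J. Math. Anal. Appl., 175 (1993), pp. 380–391.

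[7] R. W. Freund, *Conjugate gradient-type methods for linear systems with complex symmetric coefficient matrices*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 425–448.

[8] M. J. Gander, F. Kwok and B. C. Mandal, *Dirichlet-Neumann and Neumann-Neumann waveform relaxation algorithms for parabolic problems*, Electron. Trans. Numer. Anal., 45 (2016), pp. 424–456.

[9] R. Gorenflo and F. Mainardi, *Fractional calculus: integral and differential equations of fractional order*, in Fractals and Fractional Calculus in Continuum Mechanics, Springer, 1997, pp. 223–276.

[10] M. Haase, *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.

[11] B. R. Hunt, T. Sauer and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., 27 (1992), pp. 217–238.

[12] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

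[13] B. C. Mandal, *Convergence Analysis of Substructuring Waveform Relaxation Methods for Space-time Problems and Their Application to Optimal Control Problems*, PhD thesis, Université de Genève, 2014.

[14] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[15] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, 1993.

[16] S. Sana and B. C. Mandal, *Dirichlet-Neumann and Neumann-Neumann waveform relaxation algorithms for heterogeneous sub-diffusion and diffusion-wave equations*, Comput. Math. Appl., 150 (2023), pp. 102–124; see also arXiv:2212.12366.

[17] S. Sana and B. C. Mandal, *Optimal control of a subdiffusion model using Neumann-Neumann and Dirichlet-Neumann waveform relaxation algorithms*, arXiv:2404.13283, 2024.
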